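\documentclass[preprint,3p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\usepackage[noabbrev,capitalise,nameinlink]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\crefname{assumption}{Assumption}{Assumptions}

\newcommand{\E}{{\mathbb E}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\trel}{t_{\rm rel}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{Vanishing Opinion Fluctuations in Gossip Networks with Stubborn Agents Under Partial Trust}
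\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The gossip model with stubborn agents of Acemoglu, Como, Fagnani and Ozdaglar is a standard explanation of lasting opinion fluctuations and disagreement. Its large-network theory describes variances only when agents copy their contacts outright, and it leaves open when homogeneous influence comes with approximate consensus. In this paper, we resolve the case of partial trust by treating the model as constant step-size temporal-difference learning and studying the correlation matrix of the associated Schur-stable recursion. In highly fluid networks, we prove that most agents have nearly the same opinion law, whatever the trust parameters, and that approximate consensus holds whenever trust is bounded away from one. Without any fluidity, we prove that the average variance then vanishes on all connected graphs with uniformly integrable degrees and a vanishing fraction of stubborn agents. For trust $\theta$ and stubborn fraction $\delta$, the worst-case average variance on bounded-degree graphs has the exact order $\min\{1,\frac{\theta}{1-\theta}\sqrt{\delta}\}$.
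\end{abstract}

\begin{keyword}
Opinion dynamics, gossip, stubborn agents, TD-learning, Schur stability, Lyapunov equation
\end{keyword}

\end{frontmatter}

\section{Introduction}
The gossip model of Acemoglu, Como, Fagnani and Ozdaglar~\citep{acfo} is one of the basic stochastic models of opinion formation~\citep{tutorial}. At random times, a regular agent meets a contact and moves a fraction $\theta\in(0,1]$ of the way toward the contact's opinion. The number $\theta$ is called the trust. Stubborn agents never move. When the stubborn agents disagree, the other opinions converge in law but fluctuate forever. A natural question is how large these fluctuations are in a large society.

For \emph{highly fluid} networks, in which a random walk mixes long before it finds a stubborn agent, it was shown in~\citep{acfo} that most agents have almost the same expected opinion. This property is called homogeneous influence. The corresponding statement for variances was proved only for unit trust, which is the voter model, and there the variance is of constant order. It is also pointed out in~\citep{acfo} that homogeneous influence need not entail approximate consensus. Three questions therefore remain for general trust. Are the variances, and more generally the opinion laws, homogeneous? When is there approximate consensus? Do fluctuations of constant order survive in large networks, fluid or not?

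In this paper, we answer these questions using an idea from reinforcement learning. Lee and Kim~\citep{leekim} analyze tabular temporal-difference (TD) learning~\citep{sutton} for \emph{every} step-size in $(0,1)$. They write it as a discrete-time linear system whose matrix is nonnegative and Schur, propagate the correlation matrix of the state, and use a Lyapunov matrix of the dual system. The gossip model is tabular TD learning with i.i.d.\ transitions, and the trust is its step-size. Since trust is not a small parameter, an analysis that covers the whole step-size range is what this model requires. We add one ingredient to that scheme. Rather than bounding the noise covariance by a constant, we control it by the diagonal of the correlation equation itself. This gives the following results.
\begin{enumerate}
\item In highly fluid networks, the entire marginal law is homogeneous, for arbitrary link-dependent trust in $(0,1]$ (\cref{thm:law}).
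\item If trust is bounded away from one, high fluidity implies approximate consensus (\cref{thm:consensus}). On highly fluid regular expanders with stubborn fraction $\delta$ and nondegenerate stubborn influence, the mean-squared disagreement has the exact order $\delta/(\delta+1-\theta)$ (\cref{thm:threshold}).
\item Fluctuations vanish without any fluidity (\cref{thm:graph}). On every connected regular graph, the average variance is at most $\frac{\theta}{3(1-\theta)}\sqrt\delta$. On bounded-degree graphs the same order holds, and it is attained simultaneously in $\theta$ and $\delta$ until it reaches a constant (\cref{thm:sharp}).
\end{enumerate}

All of these statements concern the stationary regime. They are consistent with the almost sure non-convergence proved in~\citep{acfo} for a fixed network, since they describe its amplitude as the network grows. The upper bounds in \cref{thm:law,thm:consensus} allow directed and non-reversible networks. The other results are for undirected graphs.

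\section{Related works}
Stubborn agents were studied in the voter model by~\citep{mobilia,yildiz}, where duality with coalescing random walks is available.
\citep{acfo} introduced the model with general trust, proved ergodicity, and represented first and second moments through one and two random walks, respectively. Under partial trust, the two walks repeatedly merge and separate, and the variance estimate in~\citep{acfo} does not cover this case.
\citep{como} gave network conditions for polarization and homogeneous influence in the equilibria of deterministic averaging.
\citep{frasca,ravazzi} established ergodicity of related randomized dynamics, so that time averages recover expected opinions.
\citep{xing} proved concentration of expected and time-averaged opinions over random graphs, and \citep{xing2} studied community recovery from gossip trajectories.
\citep{demasi} obtained the hydrostatic limit of a different random averaging model on a line segment with fixed boundary values.

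Without stubborn agents, opinions reach a random consensus, and its variance is better understood. \citep{fagnani} studied it for asymmetric gossip, and \citep{elboim} for the asynchronous DeGroot dynamics. \citep{hendrickx} bounded the drift of the average opinion by comparing the variance that an update creates with the disagreement that it removes. The same comparison appears below, and the second statement of \cref{thm:consensus} is a stationary counterpart of that bound.

The distinction of the present setting is that stubborn agents keep feeding disagreement into the system, and that we estimate the instantaneous opinions of individual agents. To our knowledge, the three questions above have not been answered for partial trust on general networks.

\section{Preliminaries}

\subsection{Notation}
We write $e_a$ for a standard basis vector, ${\bf 1}$ for the all-ones vector, and $\diag(f)$ for the diagonal matrix with diagonal $f$. The symbol $\le$ between vectors or matrices is entrywise, and $\preceq$ is the semidefinite order. For a probability vector $\nu$, we set $\Var_\nu(f):=\sum_v\nu_v(f_v-\nu^\top f)^2$. Without a subscript, $\Var$ is the variance of a random variable. The Wasserstein distance between distribution functions is ${\mathcal W}_1(F,F'):=\int|F-F'|$.

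\subsection{Gossip model with stubborn agents}
The set $\cV$ of $n$ agents is divided into two nonempty sets, the regular agents $\cA$ and the stubborn agents $\cS$. Each $s\in\cS$ has a fixed opinion $y_s$. Each pair $(a,v)$ with $a\in\cA$ and $v\in\cV\setminus\{a\}$ has a meeting probability $r_{av}\ge0$ and a trust $\theta_{av}\in(0,1]$, where $\sum_{a,v}r_{av}=1$. The dynamics is given in \cref{algo:gossip}.

\begin{algorithm}[h!]
\caption{Gossip with stubborn agents}
\begin{algorithmic}[1]
\State Choose $X(0)\in{\mathbb R}^{\cV}$ with $X_s(0)=y_s$ for all $s\in\cS$.
\For{$k=0,1,\ldots$}
\State Draw a pair $(a,v)$ with probability $r_{av}$, independently of the past.
\State Set $X_a(k+1)=X_a(k)+\theta_{av}\{X_v(k)-X_a(k)\}$, and keep all other opinions.
\EndFor
\end{algorithmic}\label{algo:gossip}
\end{algorithm}

In~\citep{acfo}, the meetings are driven by independent Poisson clocks. \cref{algo:gossip} is that process observed at the meeting times, and it has the same stationary law. It is also TD learning for an undiscounted problem with states $\cA$, terminal states $\cS$, terminal values $y_s$, and no other rewards.

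For $a\in\cA$, define
\[
q_a:=\sum_v r_{av}\theta_{av},\qquad P_{av}:=\frac{r_{av}\theta_{av}}{q_a},\qquad P_{aa}:=0.
\]
The following conditions are in force throughout.
\begin{assumption}\label{ass}$\,$
\begin{enumerate}
\item All initial opinions, including the $y_s$, lie in $[0,1]$.
\item Every regular agent is joined to $\cS$ by a directed path of pairs with $r_{av}>0$.
\item Rows indexed by $\cS$ are added to $P$ so that it becomes an irreducible stochastic matrix on $\cV$. Its stationary distribution is denoted by $\pi$.
\end{enumerate}
\end{assumption}
The first condition is a normalization, and it keeps all opinions in $[0,1]$. The second is the standing assumption of~\citep{acfo}. The third is no restriction, because uniform rows always work. The added rows do not affect the dynamics, and our bounds hold for every admissible choice.

\subsection{Fluidity and graph models}
The Dirichlet form of $P$ is
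\begin{align}
\cE(f):=\frac12\sum_{u,v\in\cV}\pi_uP_{uv}(f_u-f_v)^2=\sum_{v\in\cV}\pi_vf_v(f-Pf)_v. \label{eq:dirichlet}
\end{align}
Let $\trel$ be the smallest constant such that $\Var_\pi(f)\le\trel\,\cE(f)$ for all $f$, and set
\[
\eta:=\trel\,\pi(\cS).
\]
Let $\tau$ be the first time $t$ at which any two rows of $\exp(t(P-I))$ are within total variation distance $1/{\rm e}$. For reversible $P$, the \emph{fluidity} of~\citep{acfo} is
\[
\Phi:=\frac{n\pi_{\min}}{\tau\,\pi(\cS)},\qquad \pi_{\min}:=\min_v\pi_v,
\]
and a sequence of networks is \emph{highly fluid} if $\Phi\to\infty$. In the reversible case, $\exp(\tau(P-I))$ multiplies a nonconstant eigenvector by ${\rm e}^{-\tau/\trel}$, and it shrinks the oscillation of every vector by at least the factor ${\rm e}$. Hence $\trel\le\tau$, and
\begin{align}
\eta\le\frac{\eta}{n\pi_{\min}}\le\frac1\Phi. \label{eq:fluid}
\end{align}

In a \emph{graph model}, $\cV$ is the vertex set of a connected simple undirected graph with degrees $d_v$. Agent $a$ is activated with probability $\lambda_a>0$, chooses a uniform neighbor, and uses a trust $\theta_a$. We then take $P$ to be the simple random walk on the graph, so that $\pi_v$ is proportional to $d_v$. The \emph{canonical model} is the graph model in which all $\lambda_a$ are equal and all $\theta_a$ equal a common value $\theta$.

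\section{Linear System Model of Gossip}
In this section, we write \cref{algo:gossip} as a stochastic linear system and derive the two identities on which the analysis rests. Let $P_\cA$ be the restriction of $P$ to $\cA\times\cA$, and put
\[
L:=\diag(q)(I-P_\cA),\qquad A:=I-L.
\]
Let $Z_v$ be the opinion of the first stubborn agent visited by the Markov chain $P$ started at $v$, and let $h_v:=\E[Z_v]$. Thus $h_s=y_s$ on $\cS$ and $Ph=h$ on $\cA$. The conditional mean of the increment of $X_a(k)$ is $q_a(PX(k)-X(k))_a$. Therefore, the state $x_k:=(X_a(k)-h_a)_{a\in\cA}$ obeys
\begin{align}
x_{k+1}=Ax_k+w_k,\qquad \E[w_k\,|\,x_0,\ldots,x_k]=0. \label{eq:system}
\end{align}
This has the form of the system in~\citep{leekim}. There is no discounting here, so $\|A\|_\infty$ is usually equal to one. Nonnegativity and Schur stability nevertheless remain true.
\begin{lemma}\label{lem:schur}
The matrix $A$ is nonnegative and Schur. The matrix $G:=(I-P_\cA)^{-1}$ exists and is nonnegative, and $\sum_{k\ge0}A^k=G\diag(q)^{-1}$. Moreover, $X(k)$ converges in law to its unique stationary distribution, whose mean is $h$.
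\end{lemma}
The last statement is due to~\citep{acfo}. A short proof of the lemma is given in~\ref{app:schur}. From now on, $X$ denotes a random vector with the stationary distribution. The quantities used below are collected next.
\begin{definition}\label{def:main}$\,$
\begin{enumerate}
\item Opinion variance and voter variance: $\sigma_v^2:=\Var(X_v)$ and $\zeta_v:=\Var(Z_v)\le1/4$.
\item Mean-squared disagreement: $\Delta^2:=\E[\Var_\pi(X)]=\frac12\sum_{u,v}\pi_u\pi_v\E[(X_u-X_v)^2]$.
\item Production and dissipation at $a\in\cA$:
\[
p_a:=\sum_vP_{av}\theta_{av}\E[(X_v-X_a)^2],\qquad g_a:=\sum_vP_{av}(1-\theta_{av})\E[(X_v-X_a)^2].
\]
\item Largest trust and its odds: $\bar\theta:=\max\{\theta_{av}:r_{av}>0\}$ and $\beta:=\bar\theta/(1-\bar\theta)\in(0,\infty]$.
\item Social weights: $\omega$ is the probability vector on $\cA$ proportional to $\pi_a/q_a$, and $\omega_{\max}:=\max_a\omega_a$.
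\end{enumerate}
\end{definition}
If $\bar\theta<1$, then $p\le\beta g$. In the canonical model, $\omega_a$ is proportional to $d_a$.

We first consider the correlation matrix $\Sigma:=\E[x_kx_k^\top]$ of~\eqref{eq:system} in the stationary regime.
\begin{lemma}\label{lem:corr}
Let $W$ be the diagonal matrix with entries $q_ap_a$. Then
\begin{align}
L\Sigma+\Sigma L^\top=W,\qquad \Sigma\preceq\sum_{k\ge0}A^kW(A^\top)^k. \label{eq:corr}
\end{align}
\end{lemma}
\begin{proof}
With probability $r_{av}$, the increment $x_{k+1}-x_k$ equals $\theta_{av}(X_v(k)-X_a(k))e_a$. Its conditional mean is $-Lx_k$, and its second moment matrix is $W$. Expanding $\E[x_{k+1}x_{k+1}^\top]=\Sigma$ gives the equality. It can be rewritten as
\[
\Sigma=A\Sigma A^\top+W-L\Sigma L^\top\preceq A\Sigma A^\top+W.
\]
We iterate this inequality and use $A^k\to0$.
\end{proof}

The matrix $W$ depends on the unknown $\Sigma$. The next lemma is what closes the loop.
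\begin{lemma}[Balance]\label{lem:balance}
The following statements hold.
\begin{enumerate}
\item If $\phi:[0,1]\to[0,1]$ is convex, then $m^\phi_v:=\E[\phi(X_v)]$ satisfies $m^\phi\le Pm^\phi$ on $\cA$.
\item The vector $m_v:=\E[X_v^2]$ satisfies $Pm-m=g$ on $\cA$.
\item The vector $\psi:=Gg$ satisfies $\psi_a=\zeta_a-\sigma_a^2\in[0,1/4]$.
\item $\sum_{a\in\cA}\pi_ag_a\le\pi(\cS)/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Stationarity of $\E[\phi(X_a(k))]$ means that
\begin{align}
\sum_vr_{av}\,\E\big[\phi((1-\theta_{av})X_a+\theta_{av}X_v)-\phi(X_a)\big]=0. \label{eq:stat}
\end{align}
By convexity, the left-hand side is at most $q_a(Pm^\phi-m^\phi)_a$, which proves the first statement. The second follows from~\eqref{eq:stat} with $\phi(t)=t^2$ and the identity
\[
((1-\theta)t+\theta t')^2-t^2=\theta\{t'^2-t^2-(1-\theta)(t'-t)^2\}.
\]
Next, the vector $f_v:=\E[Z_v^2]-m_v$ vanishes on $\cS$ and satisfies $f-Pf=g$ on $\cA$. Hence $f=Gg\ge0$ on $\cA$. Since $X_a$ and $Z_a$ have the same mean, $f_a=\zeta_a-\sigma_a^2\le1/4$. Finally, $\pi^\top(f-Pf)=0$ gives $\sum_a\pi_ag_a=\sum_{s\in\cS}\pi_s(Pf)_s\le\pi(\cS)/4$.
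\end{proof}

For unit trust, $g=0$, and the third statement reduces to the voter model identity $\sigma_a^2=\zeta_a$. For $\bar\theta<1$, it yields $Gp\le(\beta/4){\bf 1}$. This bound on the noise does not involve the size or the geometry of the network.

\section{Fluctuation Analysis: Highly Fluid Networks}
In this section, we bound the stationary law in terms of $\eta$, which tends to zero under high fluidity by~\eqref{eq:fluid}. We begin with a standard energy estimate for subharmonic functions.
\begin{lemma}\label{lem:sub}
If $f\in[0,1]^\cV$ and $f\le Pf$ on $\cA$, then $\Var_\pi(f)\le\eta$.
\end{lemma}
\begin{proof}
In the last sum in~\eqref{eq:dirichlet}, each term with $v\in\cA$ is nonpositive and each term with $v\in\cS$ is at most $\pi_v$. Hence $\cE(f)\le\pi(\cS)$.
\end{proof}

Let $F_v$ be the distribution function of $X_v$, and let $\bar F:=\sum_v\pi_vF_v$.
\begin{theorem}[Homogeneous influence in law]\label{thm:law}
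For arbitrary trust parameters $\theta_{av}\in(0,1]$ and every convex $\phi:[0,1]\to[0,1]$,
\[
\Var_\pi(m^\phi)\le\eta,\qquad \Var_\pi(\sigma^2)\le4\eta,\qquad \sum_v\pi_v{\mathcal W}_1(F_v,\bar F)^4\le64\eta.
\]
In particular, if $P$ is reversible, the fraction of agents with ${\mathcal W}_1(F_v,\bar F)\ge\varepsilon$ is at most $64/(\Phi\varepsilon^4)$.
\end{theorem}
\begin{proof}
The first bound follows from \cref{lem:balance,lem:sub}. By Jensen's inequality, the entrywise square $h^2$ also satisfies the hypothesis of \cref{lem:sub}. Since $\sigma^2=m-h^2$, the triangle inequality gives the second bound.

For the third, let $D_v:=\bar F-F_v$, which vanishes outside $[0,1)$. For $z\ge0$, let
\[
J_v(z):=\int_z^\infty D_v=\E[(X_v-z)_+]-\sum_u\pi_u\E[(X_u-z)_+].
\]
The first bound with $\phi(t)=(t-z)_+$ gives $\sum_v\pi_vJ_v(z)^2\le\eta$. For any $c>0$,
\[
D_v(z)=\frac{J_v(z)-J_v(z+c)}{c}-\frac1c\int_0^c\{D_v(z+t)-D_v(z)\}\,dt.
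\]
Every distribution function satisfies $\int\{F(z+t)-F(z)\}\,dz=t$, so that $\int|D_v(z+t)-D_v(z)|\,dz\le2t$. Integrating over $z\ge0$, we obtain
\[
{\mathcal W}_1(F_v,\bar F)\le\frac2c\int_0^1|J_v|+c.
\]
Optimizing over $c$ and applying the Cauchy--Schwarz inequality give ${\mathcal W}_1(F_v,\bar F)^4\le64\int_0^1J_v^2$, and we average with respect to $\pi$. The last statement follows from Markov's inequality and~\eqref{eq:fluid}.
\end{proof}

Agents with the same marginal law may still hold very different opinions at any given moment, as they do in the voter model. The next theorem rules this out under partial trust.
\begin{theorem}[Approximate consensus]\label{thm:consensus}
Suppose that $\bar\theta<1$, and let $K:=\max_a\omega_a/\pi_a$. Then
\begin{enumerate}
\item $\Delta^2\le\eta/(1-\bar\theta)$;
\item $\Var\big(\sum_a\omega_aX_a\big)\le\beta\omega_{\max}/4$;
\item $\sum_a\omega_a\sigma_a^2\le\beta\omega_{\max}/4+K\eta/(1-\bar\theta)$.
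\end{enumerate}
In particular, if $P$ is reversible, then $\frac1n\sum_v\E[(X_v-\pi^\top X)^2]\le1/((1-\bar\theta)\Phi)$.
\end{theorem}
\begin{proof}
We split the first sum in~\eqref{eq:dirichlet} according to whether $u$ is regular or stubborn. The fourth statement of \cref{lem:balance} gives
\[
\E[\cE(X)]\le\frac12\Big(\frac{1}{1-\bar\theta}\sum_a\pi_ag_a+\pi(\cS)\Big)\le\frac{\pi(\cS)}{1-\bar\theta}.
\]
Since $\Delta^2\le\trel\,\E[\cE(X)]$, the first statement follows. Together with~\eqref{eq:fluid}, it also gives the last assertion.

The $a$-th entry of $\omega^\top L$ is a positive multiple of $\pi_a-\sum_{u\in\cA}\pi_uP_{ua}\ge0$. Hence $\omega^\top A\le\omega^\top$. Because $A$ is nonnegative, $0\le\omega^\top A^k\le\omega^\top$ for every $k$. By \cref{lem:schur,lem:corr},
\begin{align}
\omega^\top\Sigma\omega\le\sum_{k\ge0}\sum_a(\omega^\top A^k)_a^2\,q_ap_a\le\omega_{\max}\sum_{k\ge0}\omega^\top A^k\diag(q)p=\omega_{\max}\,\omega^\top Gp. \label{eq:aggregate}
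\end{align}
The second statement follows from $Gp\le(\beta/4){\bf 1}$.

Finally, let $x:=(X_a-h_a)_{a\in\cA}$. Then $\sum_a\omega_a\sigma_a^2=\omega^\top\Sigma\omega+\E[\Var_\omega(x)]$. Since $x$ has mean zero,
\[
\E[\Var_\omega(x)]\le\E[\Var_\omega(X)]\le\sum_a\omega_a\E[(X_a-\pi^\top X)^2]\le K\Delta^2.
\]
Combining this with~\eqref{eq:aggregate} yields
\begin{align}
\sum_a\omega_a\sigma_a^2\le\omega_{\max}\,\omega^\top Gp+K\Delta^2, \label{eq:split}
\end{align}
which proves the third statement.
\end{proof}

In the canonical model, $K=1/\pi(\cA)$. Thus, for fixed $\theta<1$, a highly fluid network with $\pi(\cS)\le1/2$ and $\omega_{\max}\to0$ has neither disagreement nor fluctuations in the limit.

The derivation of~\eqref{eq:split} does not use $\bar\theta<1$. This allows us to locate the transition to the voter regime.
\begin{theorem}\label{thm:threshold}
Consider the canonical model on a regular graph with $\Phi\ge1$ and $\delta:=|\cS|/n\le1/2$. Let $\bar\zeta:=\frac1n\sum_a\zeta_a$. For every $\theta\in(0,1]$,
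\[
\frac{\bar\zeta}{17(1+\trel)}\cdot\frac{\delta}{\delta+1-\theta}\le\Delta^2\le(1+\trel)\,\frac{\delta}{\delta+1-\theta}.
\]
Moreover, $0\le\zeta_a-\sigma_a^2\le2(1+\trel)(1-\theta)/\delta$ for every $a\in\cA$.
\end{theorem}
The proof is given in~\ref{app:threshold}. Consider a sequence of such graphs with $\trel$ bounded, and with $\bar\zeta$, which does not depend on $\theta$, bounded away from zero. Then approximate consensus, $\Delta^2\to0$, holds \emph{if and only if} $(1-\theta)/\delta\to\infty$. If instead $(1-\theta)/\delta\to0$, every agent has asymptotically the variance of the voter model.

\section{Fluctuation Analysis: Arbitrary Graphs}
Many networks are not highly fluid. Examples are paths, planar grids, and graphs with weakly linked communities. Expected opinions can then vary across the network, so consensus cannot be expected. We now show that the fluctuations around the expected opinions are still small. In a graph model, let $b$ be the number of edges between $\cA$ and $\cS$, and let
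\[
\Lambda:=\sum_{v\in\cV}\frac1{d_v+1}\le\frac n2.
\]
\begin{theorem}\label{thm:graph}
In every graph model with $\bar\theta<1$, and for every $z>0$,
\[
\sum_{a\in\cA}\omega_a\sigma_a^2\le\frac\beta8\Big(z\sqrt{6\Lambda b}+\sum_{a:\,\omega_a>z}\omega_a\Big).
\]
\end{theorem}

The proof of \cref{thm:consensus} propagated the correlation matrix. Here we pass to the dual Lyapunov equation, which can be solved explicitly. Let $\cL:=\diag((d_a)_{a\in\cA})(I-P_\cA)$ be the graph Laplacian restricted to $\cA$. It is symmetric and positive definite, and its inverse is nonnegative. The entry $R_a:=[\cL^{-1}]_{aa}$ is the effective resistance between $a$ and $\cS$ when each edge has unit resistance~\citep{lyons}. We extend vectors on $\cA$ by zero on $\cS$, so that
\[
\cD(f):=f^\top\cL f=\sum_{\{u,v\}\ {\rm edge}}(f_u-f_v)^2.
\]
\begin{lemma}\label{lem:dual}
In every graph model, $\sum_a\omega_a\sigma_a^2=\frac12\sum_a\omega_aR_ad_ap_a$.
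\end{lemma}
\begin{proof}
Write $\omega_a=c\,d_a/q_a$ with a constant $c>0$, and put $\Omega:=\diag(\omega)$. Then $L=c\,\Omega^{-1}\cL$. The symmetric matrix $M:=\Omega\cL^{-1}\Omega/(2c)$ satisfies $ML=\Omega/2$, and therefore $L^\top M+ML=\Omega$. By~\eqref{eq:corr},
\[
\tr(\Omega\Sigma)=\tr\big(M(L\Sigma+\Sigma L^\top)\big)=\tr(MW)=\frac1{2c}\sum_a\omega_a^2R_aq_ap_a.
\]
It remains to substitute $\omega_aq_a=c\,d_a$.
\end{proof}

A single resistance $R_a$ can be of order $n$. However, the vector $R$ varies slowly along edges.
\begin{lemma}\label{lem:resistance}
For every connected graph and every nonempty $\cS$, we have $\cD(R)\le6\Lambda$.
\end{lemma}
The proof is given in~\ref{app:resistance}. We can now prove the theorem.
\begin{proof}[Proof of \cref{thm:graph}]
Let $\mu_a:=d_ag_a\ge0$. By \cref{lem:balance}, $\mu=\cL\psi$ with $0\le\psi\le1/4$. Since $\cL^{-1}$ is nonnegative,
\begin{align}
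R_a\mu_a\le(\cL^{-1}\mu)_a=\psi_a\le\frac14. \label{eq:single}
\end{align}
The $a$-th column sum of $\cL$ is the number of stubborn neighbors of $a$. Hence ${\bf 1}^\top\mu={\bf 1}^\top\cL\psi\le b/4$, and $\cD(\psi)=\psi^\top\mu\le b/16$. The Cauchy--Schwarz inequality and \cref{lem:resistance} give
\begin{align}
\sum_aR_a\mu_a=R^\top\cL\psi\le\sqrt{\cD(R)\cD(\psi)}\le\frac14\sqrt{6\Lambda b}. \label{eq:total}
\end{align}
By \cref{lem:dual} and $p\le\beta g$, we have $\sum_a\omega_a\sigma_a^2\le\frac\beta2\sum_a\omega_aR_a\mu_a$. We bound the terms with $\omega_a\le z$ by~\eqref{eq:total}, and the remaining terms by~\eqref{eq:single}.
\end{proof}

A sequence of graphs has \emph{uniformly integrable degrees} if $\frac1n\sum_{v:\,d_v>D}d_v$ tends to zero as $D\to\infty$, uniformly along the sequence. This condition permits heavy-tailed degree distributions with finite mean, and it places no restriction on bottlenecks.
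\begin{corollary}\label{cor:graph}
Consider the canonical model with $\theta<1$, and let $\delta:=|\cS|/n$.
\begin{enumerate}
\item On every connected regular graph, $\frac1n\sum_a\sigma_a^2\le\frac\beta3\sqrt\delta$.
\item On every connected graph with degrees at most $D$, $\frac1n\sum_a\sigma_a^2\le\frac\beta8\sqrt{3D^3\delta}$.
\item Along every sequence of connected graphs with uniformly integrable degrees, fixed $\theta$, and $\delta\to0$, we have $\frac1n\sum_a\E[(X_a-h_a)^2]\to0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Since $\omega_a$ is proportional to $d_a$, \cref{thm:graph} states that for every $D>0$,
\begin{align}
\sum_ad_a\sigma_a^2\le\frac\beta8\Big(D\sqrt{6\Lambda b}+\sum_{a:\,d_a>D}d_a\Big). \label{eq:canonical}
\end{align}
On a $D$-regular graph, $\Lambda b\le n|\cS|$, and $\sqrt6/8<1/3$ gives the first statement. The second follows from $d_a\ge1$, $\Lambda\le n/2$ and $b\le D|\cS|$. For the third, the inequality $b\le D|\cS|+\sum_{v:\,d_v>D}d_v$ shows that $b/n\to0$. We divide~\eqref{eq:canonical} by $n$, pass to the limit along the sequence, and then let $D\to\infty$.
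\end{proof}

In these networks, one snapshot of the opinions already reveals the deterministic profile $h$ at most agents, and time averaging is unnecessary. The square root in \cref{cor:graph} and the factor $\beta$ are both optimal for bounded degrees.
\begin{theorem}\label{thm:sharp}
Let $N\ge1$ be an integer and let $\ell\ge4$ be a power of two. There is a connected graph with degrees at most three, $n=N(\ell^2+3\ell-2)$ vertices, and $2N$ stubborn agents with opinions in $\{0,1\}$, such that for every $\theta\in(0,1]$ the canonical model satisfies
\[
\frac1n\sum_a\sigma_a^2\ge\frac1{1500}\min\{1,\beta\sqrt\delta\},\qquad \delta=\frac{2N}{n}.
\]
\end{theorem}
The proof is given in~\ref{app:sharp}. Since $\sigma_a^2\le1/4$ always holds, this matches the second statement of \cref{cor:graph} up to a constant for all $\theta$.

Some restriction on hubs is necessary in the third statement of \cref{cor:graph}. Consider the canonical model with fixed $\theta<1$ on a star with center $c$ and two stubborn leaves of opinions $0$ and $1$. Here $\omega_c\ge1/2$, $R_c=1/2$, and $d_cp_c\ge\theta\,\E[X_c^2+(1-X_c)^2]\ge\theta/2$. Thus \cref{lem:dual} gives $\sum_a\omega_a\sigma_a^2\ge\theta/16$. By symmetry and the fourth statement of \cref{lem:balance}, every regular leaf $a$ satisfies
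\[
(1-\theta)\E[(X_a-X_c)^2]\le\frac1{2(n-3)}.
\]
Hence every regular agent has variance at least $\theta/16-o(1)$. The society is in approximate consensus, but it fluctuates as a whole with its hub.

\section{Comparative Analysis}
We now relate the results to the closest earlier work. \cref{table} lists the settings and the quantities that are controlled in large networks.
\begin{table*}[h]
\caption{Large-network results for random averaging dynamics. The symbols $\circ$ and $\times$ show whether a feature is covered or not.}
\centering
\small
\begin{tabular*}{\textwidth}{@{\extracolsep{\fill}}lccll}
\hline
Result & Stubborn agents & Partial trust & Networks & Quantity \\
\hline
\cref{thm:law,thm:consensus} & $\circ$ & $\circ$ & small $\trel\pi(\cS)$ & laws, disagreement \\
\cref{thm:graph} & $\circ$ & $\circ$ & connected graphs & variances \\
\citep{acfo}, first moments & $\circ$ & $\circ$ & highly fluid & means \\
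\citep{acfo}, second moments & $\circ$ & $\times$ & highly fluid & variances \\
\citep{xing} & $\circ$ & $\circ$ & random graphs & means, time averages \\
\citep{hendrickx} & $\times$ & $\circ$ & average preserved in mean & drift of the average \\
\hline
\end{tabular*}
\label{table}
\end{table*}

\subsection{Comparison with~\citep{acfo}}
For reversible networks, the homogeneous influence theorem of~\citep{acfo} bounds the fraction of agents whose mean opinion is $\varepsilon$-far from a common value by $O(\varepsilon^{-1}\log(1/\varepsilon)/\Phi)$. Under unit trust, it gives a bound of the same form for variances, around the voter variance.

\cref{thm:law} removes the restriction on trust and covers the whole marginal law. It also replaces the mixing time by the relaxation time, and its bounds in terms of $\eta$ do not need reversibility. For means, its dependence on $\varepsilon$ is $\varepsilon^{-2}$, which is weaker than that of~\citep{acfo}. \cref{thm:consensus,thm:threshold} show that the value of the variance found in~\citep{acfo} does not carry over to partial trust. On the expanders of \cref{thm:threshold}, disagreement of constant order requires $1-\theta=O(|\cS|/n)$. \cref{thm:graph} has no counterpart in~\citep{acfo}.

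\subsection{Comparison with~\citep{xing}}
The results of~\citep{xing} compare expected opinions on a random graph with those on the expected graph, and they extend this comparison to time averages. Their update rule is symmetric, so the models are not identical. The question studied here is complementary. We fix the graph and compare instantaneous opinions with their expectations.

\subsection{Comparison with~\citep{hendrickx}}
When there are no stubborn agents and the average is preserved in expectation, \citep{hendrickx} gives bounds of order $1/n$ on the mean-squared drift of the average. The second statement of \cref{thm:consensus} has this order when the social weights are comparable. It does not determine the size of individual fluctuations. On the graphs of \cref{thm:sharp} with $N=1$ and fixed $\theta<1$, the weighted average has variance $O(1/n)$, whereas the average individual variance is of order $1/\sqrt n$.

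\subsection{Comparison with~\citep{leekim}}
The system~\eqref{eq:system}, the propagation of its correlation matrix, and the use of a dual Lyapunov matrix follow the plan of~\citep{leekim}. That paper bounds the noise covariance uniformly. Its error bounds therefore grow with the number of states and become small only for small step-sizes. \cref{lem:balance} replaces the uniform bound by $Gp\le(\beta/4){\bf 1}$. This is why the bounds here can tend to zero with the size of the network at a fixed step-size.

\section*{Conclusion}
We have determined the large-network behavior of gossip with stubborn agents under partial trust by analyzing it as a Schur-stable TD recursion. High fluidity makes the opinion laws homogeneous for all trust parameters, and it forces approximate consensus once trust is bounded away from one. On regular graphs and on graphs with uniformly integrable degrees, the average variance then vanishes with the fraction of stubborn agents, regardless of mixing. Its worst-case order is known exactly for bounded degrees.

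We have not obtained a necessary and sufficient condition for vanishing fluctuations on graphs with dominant hubs, nor an analogue of \cref{thm:graph} for directed networks. Both remain open.

\appendix

\section{Proof of~\cref{lem:schur}}\label{app:schur}
Since $0<q_a\le1$, the matrix $A=I-\diag(q)+\diag(q)P_\cA$ is nonnegative. Both $A$ and $P_\cA$ are transition matrices of finite chains that are killed on entering $\cS$. By \cref{ass}, killing is possible from every state, so both matrices are Schur. Hence $G=\sum_kP_\cA^k\ge0$ and $\sum_kA^k=L^{-1}=G\diag(q)^{-1}$.

The opinion process is a Feller chain on a compact cube, so it has a stationary distribution. Two copies driven by the same meetings satisfy $\E|x_{k+1}-x'_{k+1}|\le A\,\E|x_k-x'_k|$ entrywise. Their distance therefore tends to zero in mean, which gives uniqueness and convergence in law. By~\eqref{eq:system}, the stationary mean of $x_k$ is a fixed vector of $A$, and so it is zero.

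\section{Proof of~\cref{thm:threshold}}\label{app:threshold}
Here $\pi$ is uniform, $\pi(\cS)=\delta$, and $\Phi\ge1$ means that $\tau\le1/\delta$. \cref{thm:consensus} gives $(1-\theta)\Delta^2\le\trel\delta$, and this is trivially true for $\theta=1$ as well. Adding $\delta\Delta^2\le\delta$ proves the upper bound.

We next bound the expected hitting times $f:=G{\bf 1}$, extended by zero on $\cS$. Let $T:=\max_af_a$. Since $f-Pf=1$ on $\cA$, we have $\cE(f)=\pi^\top f$. Also, $\Var_\pi(f)\ge\delta(\pi^\top f)^2$, because $f$ vanishes on $\cS$. Hence $\pi^\top f\le\trel/\delta$. The inequality $f-Pf\le1$ holds on all of $\cV$, so
\[
f-\exp(\tau(P-I))f=\int_0^\tau\exp(t(P-I))(f-Pf)\,dt\le\tau{\bf 1}.
\]
Each row of $\exp(\tau(P-I))$ is within total variation distance $1/{\rm e}$ of $\pi$. It follows that $T\le\tau+\pi^\top f+T/{\rm e}$, and thus
\begin{align}
T\le\frac{2(1+\trel)}\delta. \label{eq:T}
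\end{align}

Put $\xi_a:=\sum_vP_{av}\E[(X_v-X_a)^2]\le1$, so that $p=\theta\xi$ and $g=(1-\theta)\xi$. By \cref{lem:balance},
\[
0\le\zeta_a-\sigma_a^2=(1-\theta)(G\xi)_a\le(1-\theta)T,
\]
which proves the last assertion of the theorem.

For the lower bound, let $B:=\frac1n{\bf 1}^\top G\xi$. The matrix $G$ is symmetric, and $\cE(X)\le2\Var_\pi(X)$. Therefore,
\[
B=\frac1n\sum_af_a\xi_a\le T\sum_a\pi_a\xi_a\le2T\,\E[\cE(X)]\le4T\Delta^2.
\]
In~\eqref{eq:split}, we have $\omega_a=1/|\cA|\le2\delta$ and $K=n/|\cA|$. Multiplying that inequality by $|\cA|/n$ gives $\frac1n\sum_a\sigma_a^2\le2\delta B+\Delta^2$. Consequently, by~\eqref{eq:T},
\[
\bar\zeta=\frac1n\sum_a\sigma_a^2+(1-\theta)B\le\{1+4T(1-\theta+2\delta)\}\Delta^2\le17(1+\trel)\,\frac{\delta+1-\theta}{\delta}\,\Delta^2.
\]

\section{Proof of~\cref{lem:resistance}}\label{app:resistance}
Let $\rho_{uv}$ be the effective resistance between $u$ and $v$ in the original graph. We use the following classical facts. The first two can be found in~\citep{lyons}, and the third is from~\citep{cfs}.
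\begin{enumerate}
\item Effective resistance is a metric, and it does not increase when vertices are identified.
\item (Foster's theorem) The sum of $\rho_{uv}$ over all edges of a connected graph equals $n-1$.
\item For every edge of a simple graph, $1\ge\rho_{uv}\ge\kappa_{uv}:=\frac1{d_u+1}+\frac1{d_v+1}$.
\end{enumerate}
The idea of subtracting the third fact from the second appears in~\citep{cfs,nachmias}.

After $\cS$ is identified to a single vertex, $R_u$ is the resistance between $u$ and that vertex. The first fact thus gives $|R_u-R_v|\le\rho_{uv}$. All sums below that involve two indices run over edges. We have
\[
\sum\kappa_{uv}=\sum_v\frac{d_v}{d_v+1}=n-\Lambda,\qquad \sum\kappa_{uv}^2\le2\sum_v\frac{d_v}{(d_v+1)^2}\le2\Lambda.
\]
The numbers $\rho_{uv}-\kappa_{uv}$ lie in $[0,1]$, and by Foster's theorem their sum is $\Lambda-1$. Hence
\[
\cD(R)\le\sum\rho_{uv}^2\le2\sum\kappa_{uv}^2+2\sum(\rho_{uv}-\kappa_{uv})\le6\Lambda.
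\]

\section{Proof of~\cref{thm:sharp}}\label{app:sharp}
\emph{Construction.} Take two complete binary trees with $\ell$ leaves each. Their roots are stubborn, with opinions $0$ and $1$. Join corresponding leaves by $\ell$ disjoint paths, each with $\ell$ edges. The resulting block has $2(2\ell-1)+\ell(\ell-1)=\ell^2+3\ell-2$ vertices. Take $N$ blocks. Join the first leaf of the $0$-tree in each block, except the last, to the second leaf of the $0$-tree in the next block. The graph is connected, its degrees are at most three, and $N\ell^2\le n\le2N\ell^2$.

\emph{Mean opinions and resistances.} In an isolated block, each tree has resistance $1-1/\ell$ between its root and its identified leaves, and the $\ell$ parallel paths have total resistance one. The harmonic function $h$ is therefore linear along each path, with slope
\[
i=\frac1{\ell(3-2/\ell)}\ge\frac1{3\ell}.
\]
The edges between blocks join vertices of equal potential, so the same function is harmonic in the whole graph. Number the vertices of a path by $j=0,\ldots,\ell$. Identifying all vertices outside its interior with $\cS$ shows that $R_j\ge j(\ell-j)/\ell$.

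\emph{A test function.} Let $\chi_j:=\varphi(j/\ell)$ for $j\in{\mathbb Z}$, where $\varphi(t):=t^2(1-t)^2$ on $[0,1]$ and $\varphi:=0$ elsewhere. The function $\varphi$ has a Lipschitz derivative, and $\varphi''\ge-1$ almost everywhere. Also, $t(1-t)\le1/4$ on $[0,1]$, and $\varphi\ge9/256$ on $[1/4,3/4]$. Hence, for $0\le j\le\ell$,
\begin{align}
\chi_{j+1}-2\chi_j+\chi_{j-1}\ge-\frac1{\ell^2},\qquad R_j\ge4\ell\chi_j,\qquad \sum_j\chi_j\ge\frac{9\ell}{512}. \label{eq:chi}
\end{align}

\emph{Balance along the paths.} Define $\xi$ as in~\ref{app:threshold}. Since $m=\sigma^2+h^2$, the second statement of \cref{lem:balance} reads
\[
2(1-\theta)\xi_j=2i^2+\sigma_{j+1}^2-2\sigma_j^2+\sigma_{j-1}^2,\qquad 0<j<\ell.
\]
We multiply by $\chi_j$, sum by parts, and apply~\eqref{eq:chi} to obtain
\[
2(1-\theta)\sum_j\chi_j\xi_j\ge\frac1{256\ell}-\frac1{\ell^2}\sum_{j=0}^\ell\sigma_j^2.
\]
Let $V:=\sum_a\sigma_a^2$, and let $U$ be the sum of $\sum_j\chi_j\xi_j$ over all $N\ell$ paths. The paths are vertex-disjoint, so
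\begin{align}
2(1-\theta)U\ge\frac N{256}-\frac V{\ell^2}. \label{eq:U}
\end{align}

\emph{Conclusion.} Interior path vertices have degree two. By \cref{lem:dual} and~\eqref{eq:chi},
\[
3V\ge\sum_ad_a\sigma_a^2=\frac\theta2\sum_ad_a^2R_a\xi_a\ge8\theta\ell U.
\]
Substituting this into~\eqref{eq:U} gives $N/256\le V(1+\ell/\beta)/\ell^2$, where $\ell/\beta=0$ if $\theta=1$. Since $n\le2N\ell^2$ and $\sqrt\delta\le\sqrt2/\ell$, we conclude that
\[
\frac Vn\ge\frac1{512(1+\ell/\beta)}\ge\frac1{1024}\min\Big\{1,\frac\beta\ell\Big\}\ge\frac1{1500}\min\{1,\beta\sqrt\delta\}.
\]

\end{document}
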